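# Value-at-Risk constrained portfolios in Heston's model: a martingale proof of the representation theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Escobar-Anel, Havrylenko and Zagst on power-utility maximization under a Value-at-Risk constraint in Heston's model. The theorem assumes Kraft's parameter condition. It concerns a monotone financial derivative on the optimal unconstrained wealth whose price and expected modified utility are smooth and satisfy three differential conditions, including vega neutrality. From this derivative it constructs a solution of the Hamilton–Jacobi–Bellman equation and a candidate optimal strategy. We replace the original matching of partial differential equations by two martingales and one first-order condition. Separately, we show that the candidate is optimal when the conditions hold in all states. In that case, however, the unconstrained optimum already satisfies the Value-at-Risk constraint.

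## 1. Introduction

For an investor facing stochastic volatility, this paper simplifies the link between portfolio optimization with and without a Value-at-Risk (VaR) constraint. The link is the main theorem of Escobar-Anel, Havrylenko and Zagst (2025), cited below as EHZ. In the model of Heston (1993), it represents a candidate for the optimal constrained wealth as the price $F$ of a financial derivative on the optimal unconstrained wealth $y$. The candidate value function $V$ is the expected modified utility $G$ of that derivative.

The only earlier proof known to us is that of EHZ. It turns the Hamilton–Jacobi–Bellman (HJB) equation into a non-linear partial differential equation (PDE), transforms six partial derivatives, and combines two Feynman–Kac equations. This leaves a six-term remainder, which is shown to vanish separately for zero and non-zero correlation. Concavity and the strategy are derived afterwards.

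Our proof keeps the maximum in the HJB equation. Two of the three conditions are the logarithmic derivatives of the identity $V_x=G_y/F_y$, so they give concavity and the maximizing strategy at once. The third condition makes this strategy replicate the derivative. Along the replicating portfolio, $V$ is a conditional expectation and has no drift, so the maximum is zero. No PDE is transformed, no remainder arises, and all correlations are treated together. We use none of the auxiliary results of EHZ.

Among related work, Basak and Shapiro (2001) solve the VaR-constrained problem in a complete market by the martingale method. Kraft and Steffensen (2013) introduce the dynamic programming ansatz of a claim on the unconstrained wealth, which EHZ carry over to Heston's model. We keep this ansatz, and the formula for $V_x$ also occurs in the calculations of EHZ. Evaluating a strategy and checking that it maximizes its own Hamiltonian is the stopping test of policy iteration in Howard (1960). Reading the HJB equation as a statement about drifts is the martingale optimality principle; see Davis and Varaiya (1973).

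EHZ stop at a candidate solution. We add a verification result, which also shows a limitation of the theorem: if its conditions hold in all states, the payoff is linear and the Lagrange multiplier is zero. The first step of that result adapts the proof of Proposition 5.1 in Davis and Obłój (2008), where a European claim whose price does not depend on volatility is shown to be affine. Romano and Touzi (1997) give an earlier result on market completion in the same direction. Our proof of the representation theorem does not use this limitation.

Section 2 describes the problem and states the theorem. Section 3 treats verification, and Section 4 concludes. Appendix A recalls the unconstrained solution. Appendix B contains the proofs.

## 2. Constrained problem and representation of its solution

Let $W_1,W_2$ be independent Brownian motions under $\mathbb P$, with augmented filtration $(\mathcal F_t)$. The interest rate $r$ is constant. The variance $v$ and the wealth $X=X^{x,\pi}$ of an investor who holds the fraction $\pi$ in the stock follow

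$$
\begin{aligned}
dv&=\kappa(\theta-v)\,dt+\sigma\sqrt v\,\big(\rho\,dW_1+\sqrt{1-\rho^2}\,dW_2\big),\\
dX&=X\big[(r+\pi\bar\lambda v)\,dt+\pi\sqrt v\,dW_1\big].
\end{aligned}\tag{2.1}
$$

Here $\bar\lambda,\kappa,\theta,\sigma>0$ and $\rho\in[-1,1]$. Feller's condition $2\kappa\theta>\sigma^2$ is assumed, so $v$ stays positive. A strategy on $[t,T]$ is *admissible* if it is progressively measurable and $\int_t^T(\pi X)^2ds<\infty$ a.s. Subscripts on $\mathbb E$ and $\mathbb P$ indicate the initial point.

Let $U(x)=x^\gamma/\gamma$ for $x>0$, where $\gamma<1$ and $\gamma\ne0$. Given $K>0$, the investor solves

$$
\max_\pi\ \mathbb E^{\mathbb P}_{0,x_0,v_0}\big[U(X(T))\big]\quad\text{subject to}\quad \mathbb P_{0,x_0,v_0}\big(X(T)<K\big)\le\varepsilon .\tag{2.2}
$$

A Lagrange multiplier $\lambda_\varepsilon\ge0$ gives the modified utility $\overline U(x)=U(x)-\lambda_\varepsilon(1_{\{x<K\}}-\varepsilon)$ and the family of problems

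$$
\mathcal V^c(t,x,v)=\sup_\pi\ \mathbb E^{\mathbb P}_{t,x,v}\big[\overline U(X(T))\big].\tag{PC}
$$

The HJB equation of (PC) is

$$
\max_{\pi\in\mathbb R}\mathcal L^\pi V=0,\qquad V(T,x,v)=\overline U(x),\tag{2.3}
$$

where

$$
\mathcal L^\pi V=V_t+(r+\pi\bar\lambda v)xV_x+\kappa(\theta-v)V_v+\tfrac12v\big(\pi^2x^2V_{xx}+2\sigma\rho\pi xV_{xv}+\sigma^2V_{vv}\big).
$$

As in EHZ, a solution with $V_{xx}<0$, its maximizer and the resulting terminal wealth are called *candidates*.

We write (PU) for the unconstrained problem, that is, (PC) with $U$ in place of $\overline U$. Under the condition

$$
\frac{\gamma}{1-\gamma}\,\bar\lambda\Big(\frac{\kappa\rho}{\sigma}+\frac{\bar\lambda}{2}\Big)<\frac{\kappa^2}{2\sigma^2}\tag{2.4}
$$

of Kraft (2005), its optimal strategy is

$$
\pi_u^*(t)=\frac{\bar\lambda+\sigma\rho\,b(t)}{1-\gamma}.\tag{2.5}
$$

The function $b$, given in Appendix A, is continuous and $b(T)=0$. Let $Y^*$ be the wealth generated by $\pi_u^*$.

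Let $\lambda^v$ be a deterministic function such that $(\bar\lambda\sqrt v,\lambda^v\sqrt v)$ satisfies Novikov's condition. It defines the equivalent martingale measure $\mathbb Q$ with Brownian motions

$$
dW_1^{\mathbb Q}=dW_1+\bar\lambda\sqrt v\,dt,\qquad dW_2^{\mathbb Q}=dW_2+\lambda^v\sqrt v\,dt .
$$

The pair $(Y^*,v)$ is Markov under both measures. For a Borel payoff $D:(0,\infty)^2\to(0,\infty)$, put $\xi=D(Y^*(T),v(T))$ and

$$
F(t,y,v)=\mathbb E^{\mathbb Q}_{t,y,v}\big[e^{-r(T-t)}\xi\big],\qquad G(t,y,v)=\mathbb E^{\mathbb P}_{t,y,v}\big[\overline U(\xi)\big].
$$

EHZ denote these functions by $D^{\mathbb Q(\lambda^v)}$ and $\overline U^{D,\mathbb P}$ and treat them as classical solutions of their Feynman–Kac equations. We make this standing assumption explicit:

$$
F\text{ and }G\text{ are finite and of class }C^{1,2}\text{ on }E=[0,T)\times(0,\infty)^2.\tag{R}
$$

**Theorem 2.1 (Representation theorem of EHZ).** *Assume (2.4), (R) and feasibility of the VaR constraint. Let $D$ be non-decreasing in $y$ and strictly increasing in $y$ on a non-empty open interval, and let $\mathbb P_{0,y_0,v_0}(\xi<K)=\varepsilon$. Suppose that on $E$*

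$$
\frac{G_{yy}}{G_y}-\frac{F_{yy}}{F_y}=-\frac{1-\gamma}{y},\tag{C1}
$$

$$
\frac{G_{yv}}{G_y}-\frac{F_{yv}}{F_y}=b(t),\tag{C2}
$$

$$
F_v=0.\tag{C3}
$$

*Then, at the wealth levels $x=F(t,y,v)$, a candidate value function and a candidate optimal strategy for (PC) are*

$$
V(t,x,v)=G(t,y,v),\qquad \pi_c^*=\pi_u^*(t)\,\frac{yF_y(t,y,v)}{F(t,y,v)}.\tag{2.6}
$$

*That is, $V$ solves (2.3), and for $t<T$ we have $V_{xx}<0$ and the maximum is attained exactly at $\pi_c^*$. The strategy is admissible, and*

$$
X^{x,\pi_c^*}(T)=D(Y^*(T),v(T)),\qquad V(t,x,v)=\mathbb E^{\mathbb P}_{t,x,v}\big[\overline U(X^{x,\pi_c^*}(T))\big].\tag{2.7}
$$

*In particular, it meets the VaR constraint from the budget $x_0=F(0,y_0,v_0)$. For $\rho=0$, Condition (C2) can be omitted.*

*Proof.* See Appendix B.

**Remarks to Theorem 2.1**

1. This is Theorem 2.1 in the revised arXiv version of EHZ, with the first two conditions rearranged. Its statement there also calls $V$ and $\pi_c^*$ the value function and the optimal strategy, while its proof establishes them as candidates. Proposition 3.1 below proves the stronger wording too.

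2. EHZ match their PDEs on the whole state space, and we read the conditions accordingly. We do not need them at $t=T$. The remark after the proof covers conditions that hold at a single point only.

3. The proof explains the conditions. Given (C3), Conditions (C1) and (C2) say that the marginal value $V_x$ depends on $(y,v)$ through the factor $y^{\gamma-1}e^{b(t)v}$, as it does in the unconstrained problem.

## 3. Verification and scope of Theorem 2.1

Solving the HJB equation does not by itself prove optimality. The next result supplies this step.

**Proposition 3.1 (Optimality of the candidate).** *Let the assumptions of Theorem 2.1 hold, except possibly (C2), with any $\rho\in[-1,1]$. Then $\lambda_\varepsilon=0$, and there is $\alpha>0$ such that $F=\alpha y$ on $E$ and $\xi=\alpha Y^*(T)$ a.s. The strategy $\pi_c^*$ equals $\pi_u^*$ and is optimal for (PC). For $(t,y,v)\in E$ and $x=F(t,y,v)$,*

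$$
\mathcal V^c(t,x,v)=\mathbb E^{\mathbb P}_{t,x,v}\big[U(X^{x,\pi_c^*}(T))\big]=\mathbb E^{\mathbb P}_{t,y,v}\big[\overline U(\xi)\big]=G(t,y,v).\tag{3.1}
$$

*The strategy also solves (2.2) for $x_0=F(0,y_0,v_0)$.*

*Proof.* See Appendix B.

**Remarks to Proposition 3.1**

1. If the unconstrained optimum with budget $x_0$ violates the VaR constraint, then no payoff with price $x_0$ satisfies the assumptions of Theorem 2.1 on all of $E$.

2. For that case, Section 3 of EHZ uses a continuum of claims with state-dependent strikes. By the previous remark, such a family cannot be replaced by one fixed payoff that satisfies the assumptions on $E$. We make no claim about the performance of the strategy obtained from that family.

## 4. Conclusion

Under the smoothness already used by EHZ, their representation theorem follows from replication, a first-order condition and the vanishing drift of a martingale. When its conditions hold in all states, the candidate is optimal and coincides with the unconstrained solution. Treating a constraint that excludes the unconstrained optimum therefore requires weaker conditions or a wider class of claims, such as path-dependent ones.

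## Appendix A. Known solution of the unconstrained problem

**Proposition A.1 (Kraft, 2005; see also Kallsen and Muhle-Karbe, 2010).** *Under (2.4), the strategy (2.5) is optimal for (PU) from every initial point, with*

$$
b(t)=k_0\,\frac{e^{k_3(T-t)}-1}{e^{k_3(T-t)}(k_1+k_3)-k_1+k_3},
$$

$$
k_0=\frac{\gamma\bar\lambda^2}{1-\gamma},\quad k_1=\kappa-\frac{\gamma\bar\lambda\sigma\rho}{1-\gamma},\quad k_2=\sigma^2+\frac{\gamma\sigma^2\rho^2}{1-\gamma},\quad k_3=\sqrt{k_1^2-k_0k_2}.
$$

The proof of Theorem 2.1 uses only formula (2.5) and the continuity of $b$. The optimality of $\pi_u^*$ enters only in the last step of the proof of Proposition 3.1.

## Appendix B. Proofs of the main results

### Proof of Theorem 2.1

Start $(Y^*,v)$ at an arbitrary point $(t,y,v)\in E$, and let $x=F(t,y,v)$. By the Markov property, for $s\in[t,T]$,

$$
\begin{aligned}
e^{-rs}F(s,Y^*(s),v(s))&=\mathbb E^{\mathbb Q}\big[e^{-rT}\xi\mid\mathcal F_s\big],\\
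G(s,Y^*(s),v(s))&=\mathbb E^{\mathbb P}\big[\overline U(\xi)\mid\mathcal F_s\big].
\end{aligned}\tag{B.1}
$$

Both martingales are continuous on $[t,T]$. Before $T$ this follows from (R), and at $T$ from martingale convergence, since $\xi$ is $\mathcal F_{T-}$-measurable.

**Step 1. The strategy $\pi_c^*$ replicates the derivative.** Put $X(s)=F(s,Y^*(s),v(s))>0$. By (B.1), its $\mathbb Q$-drift is $rX$. Itô's formula and (C3) therefore give

$$
dX=rX\,ds+\pi_u^*Y^*F_y\sqrt v\,dW_1^{\mathbb Q}
=X\big[(r+\pi_c^*\bar\lambda v)\,ds+\pi_c^*\sqrt v\,dW_1\big].
$$

Thus $X=X^{x,\pi_c^*}$ and $X(T)=\xi$. The continuous martingale $e^{-rs}X(s)$ has finite quadratic variation $\int_t^Te^{-2rs}(\pi_c^*X)^2v\,ds$, and $\min_{[t,T]}v>0$ a.s. Hence $\pi_c^*$ is admissible.

**Step 2. The strategy $\pi_c^*$ maximizes $\mathcal L^\pi V$.** The wealth $Y^*(T)$ is proportional to $y$, the variance does not depend on $y$, and $D(\cdot,v)$ and $\overline U$ are non-decreasing. So $F_y,G_y\ge0$. Both are denominators in (C1), hence positive. By the implicit function theorem, $V(t,F(t,y,v),v)=G(t,y,v)$ defines a $C^{1,2}$ function $V$ for $t<T$, and

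$$
V_x(t,F(t,y,v),v)=\frac{G_y}{F_y}>0 .
$$

Differentiate the logarithm of this identity in $y$ and in $v$. Conditions (C1) and (C2) become

$$
\frac{V_{xx}F_y}{V_x}=-\frac{1-\gamma}{y},\qquad \frac{V_{xv}+V_{xx}F_v}{V_x}=b(t).\tag{B.2}
$$

The first equality gives $V_{xx}<0$, so $\mathcal L^\pi V$ is strictly concave in $\pi$. By (B.2), (C3) and (2.5),

$$
\frac{\partial}{\partial\pi}\mathcal L^\pi V
=xv\big(\bar\lambda V_x+\sigma\rho V_{xv}+\pi xV_{xx}\big)
=(1-\gamma)\,xvV_x\Big(\pi_u^*(t)-\frac{\pi x}{yF_y}\Big).
$$

This vanishes exactly at $\pi=\pi_c^*$. Condition (C2) entered only through the product $\rho V_{xv}$, so it is not needed when $\rho=0$.

**Step 3. The maximum is zero.** By (B.1), the process $V(s,X(s),v(s))=G(s,Y^*(s),v(s))$ is a $\mathbb P$-martingale with terminal value $\overline U(X(T))$. Together with Step 1, this gives (2.7). By Step 1 and Itô's formula, its drift is $\mathcal L^{\pi_c^*}V(s,X(s),v(s))$. This drift is continuous on $[t,T)$, so it vanishes identically. Taking $s=t$ and using Step 2, we obtain

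$$
\max_\pi\mathcal L^\pi V(t,x,v)=\mathcal L^{\pi_c^*}V(t,x,v)=0 .
$$

Finally, at time $T$ the definition (2.6) reads $V(T,D(y,v),v)=\overline U(D(y,v))$, which is the terminal condition. ∎

**Remark.** The derivation of the HJB equation is local. Suppose that (C1)–(C3) hold only at the point $(t,y,v)$ and that $\lambda^v$ is continuous. Step 2 still defines $V$ near $(t,x,v)$ and identifies the maximizer at that point. In Step 1, $dX$ gains the term

$$
\sigma F_v\sqrt v\,\big(\rho\,dW_1^{\mathbb Q}+\sqrt{1-\rho^2}\,dW_2^{\mathbb Q}\big),
$$

whose $\mathbb P$-drift and diffusion coefficients are continuous and vanish at $s=t$. The drift argument of Step 3, stopped on leaving a small neighbourhood, then gives $\max_\pi\mathcal L^\pi V(t,x,v)=0$.

### Proof of Proposition 3.1

We use (B.1), Step 1 of the preceding proof, and $F_y>0$. None of these depends on (C2).

**Step 1. The payoff is affine.** This step follows Davis and Obłój (2008). By (C3), $F=F(t,y)$. The first martingale in (B.1) has zero drift, so

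$$
\big(F_t+ryF_y-rF\big)+\tfrac12\,v\,\pi_u^*(t)^2y^2F_{yy}=0\quad\text{on }E .
$$

Since $v>0$ is arbitrary, both summands vanish. As $\pi_u^*(T)=\bar\lambda/(1-\gamma)>0$, the vanishing of the second shows that $F(t_0,\cdot)$ is affine for some $t_0<T$. The vanishing of the first says that $e^{-rt}F(t,ye^{rt})$ does not depend on $t$. Hence

$$
F(t,y)=\alpha y+\beta e^{-r(T-t)}\quad\text{for all }t<T .
$$

Here $\alpha=F_y>0$, and $\beta\ge0$ because $F>0$. By the continuity of (B.1) at $T$, we have $\xi=\alpha Y^*(T)+\beta$ a.s. from every initial point in $E$.

**Step 2. The constants $\beta$ and $\lambda_\varepsilon$ vanish.** Condition (C1) now reads $yG_{yy}=(\gamma-1)G_y$. Thus each $G(t,\cdot,v)$ with $t<T$ is a linear combination of $y^\gamma$ and $1$.

Let $Z$ be the process $Y^*$ started at $(0,1,v_0)$, so that $yZ$ is the one started at $(0,y,v_0)$. By (B.1) and Step 1, we can fix a path on which, for all rational $y>0$,

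$$
\lim_{s\uparrow T}G(s,yZ(s),v(s))=\overline U(cy+\beta),\qquad c=\alpha Z(T)>0 .
$$

The expression under the limit has the form $A(s)y^\gamma+B(s)$. Its convergence at $y=1$ and $y=2$ implies that $A(s)$ and $B(s)$ have finite limits $A$ and $B$. Therefore

$$
\overline U(cy+\beta)=Ay^\gamma+B\tag{B.3}
$$

for rational $y>0$. Since $\overline U$ is right-continuous, (B.3) holds for all $y>0$.

Differentiating (B.3) for $y>K/c$ gives $c\,(c+\beta/y)^{\gamma-1}=\gamma A$, which forces $\beta=0$. Then (B.3) shows that $\overline U$ is continuous at $K$. Its jump there is $\lambda_\varepsilon$, so $\lambda_\varepsilon=0$.

**Step 3. Optimality.** We now have $\overline U=U$ and $F=\alpha y$. So (PC) coincides with (PU), and (2.6) gives $\pi_c^*=\pi_u^*$, which is optimal by Proposition A.1. Together with $X^{x,\pi_c^*}(T)=\xi$, this proves (3.1). From the budget $x_0=F(0,y_0,v_0)$, the shortfall probability of this unconstrained optimum is $\mathbb P_{0,y_0,v_0}(\xi<K)=\varepsilon$. Hence it also solves (2.2). ∎
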